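# On the Number of Decision Variables in Model Predictive Funnel Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive funnel control optimizes a few parameters of a model-free feedback instead of an input signal. We determine when this can be done without loss of performance. The plants are fully actuated and control-affine, with a uniformly positive definite input matrix and uniform Hölder bounds of order $s>1$. The cost is quadratic and measurements are exact.

For plants with $m$ states and Lipschitz derivatives, we construct one family of dynamic funnel controllers with $m+1$ parameters. If the model is exact and the output constraint is inactive, receding-horizon optimization of these parameters comes within any $\varepsilon>0$ of the infinite-horizon optimum. The constraint holds for every high-gain plant, whatever the model.

We then determine how many bits a deterministic model-free lower level needs from the optimizer in the worst case, for $m\ge2$, unit weights and sufficiently large class bounds. Without constraints, the order is $\log(1/\varepsilon)$ if $s\ge2$ and $\varepsilon^{-(1/s-1/2)}$ if $s<2$. With a smooth outer funnel that narrows to a positive radius below the initial error, it is $\varepsilon^{-1/(2s)}$ for every $s$. Both power laws are sharp up to logarithmic factors.

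## 1 Introduction

We study how much performance is lost when a predictive controller is restricted to a fixed family of feedback laws. The question comes from the *model predictive funnel control* (MPFC) scheme of Göbel, Dennstädt, Lanza, Worthmann, Berger and Damm [1], which has two levels:

- The lower level is a funnel controller. It uses no model and enforces both the output constraint and the equilibrium endpoint constraint.
- The upper level uses a model to choose two parameters of that controller at each sampling time.

The attraction is that the optimization problem has the same dimension for every horizon. In [1], the closed-loop cost is bounded in terms of the best cost within the family, but is not compared with the true optimum. The ratio can be arbitrarily large (Section 5). We therefore ask whether *any* model-free family with a fixed number of parameters is nearly optimal for all plants of a nonparametric class.

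Theorem 8 gives such a family for control-affine plants with Lipschitz derivatives and an inactive constraint. Theorem 9 shows that neither of the last two conditions can be dropped. It determines the worst-case number of bits needed to select a controller with loss at most $\varepsilon$:

| | $1<s<2$ | $s\ge2$ |
|---|---|---|
| no outer funnel | $\varepsilon^{-(1/s-1/2)}$ | $\log(1/\varepsilon)$ |
| narrowing outer funnel | $\varepsilon^{-1/(2s)}$ | $\varepsilon^{-1/(2s)}$ |

The power laws hold up to logarithmic factors, for the classes defined in Section 2 with $m\ge2$, unit weights and large enough bounds. Selecting a prescribed output trajectory takes at least order $\varepsilon^{-1/(2s)}$ bits even without constraints (Corollary 11). Thus, for smooth plants, optimizing over feedback laws yields an exponential saving, and an active output constraint can remove that saving.

**Funnel control** goes back to [2], and the high-gain property used below is taken from [3]. Our basic tool is Lanza's funnel that closes in finite time [4], which also underlies [1]. We use it to move an unknown plant exactly between nearby points. The cost measured along the way reveals the Lagrangian of the plant, so the controller can follow its extremals.

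**MPC** with equilibrium endpoint constraints is classical [5], as are low-dimensional input parametrizations [6]. Funnel MPC [7] and its combinations with funnel feedback [8] optimize the input signal. That an extremal is determined by $m$ numbers is the basis of indirect shooting [9]. The resulting family of inputs depends on the plant, whereas ours is one family of feedback laws for all plants.

Several earlier methods are related to our construction. Luo and Miller [10] alternate estimation and control phases to obtain nearly optimal control of scalar linear plants. The method of [11] solves the Euler–Lagrange equation of an ultra-local model with frozen drift, and [12] estimates Jacobians from repeated rollouts.

The closest precursor of our complexity measure is the suboptimal covering number of Preiss and Sukhatme [13], who prove matching bounds for scalar linear-quadratic problems. The counting argument in our lower bounds is the string-guessing method from online computation [14]. The constrained construction is modelled on speed scheduling with deadlines [15]. We know of no earlier bounds of the above type for nonlinear plants.

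**Nomenclature.** The Euclidean norm and its induced norms are denoted by $\|\cdot\|$, and $e_1,\dots,e_m$ are the unit vectors. We write $\|q\|_{H^1}^2=\int\|q\|^2+\|\dot q\|^2$ and $x_\pm=\max\{\pm x,0\}$. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They are uniform over the plant class and independent of the accuracy and the horizon. We fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta>0$ on $(0,\infty)$ and $\theta=1$ on $[1,\infty)$.

## 2 System class and control objective

Consider
$$\dot y=f(y,u),\qquad y(0)=y^0,\qquad y(t),u(t)\in\mathbb R^m. \tag{1}$$
Constraint satisfaction will be proved for the class used in [1].

**Definition 1.** A continuous $f$ with $f(0,0)=0$ belongs to $\mathcal S$ if there is $\nu\in(0,1)$ such that, for every compact $K\subset\mathbb R^m$,
$$\sup_{k\in\mathbb R}\ \min\{\langle w,f(z,-kw)\rangle : z\in K,\ \nu\le\|w\|\le1\}=\infty .$$

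Performance will be measured on the following subclasses.

**Definition 2.** Let $s>1$ and $M\ge1$, let $r$ be the largest integer below $s$, and put $\bar s=\min\{s,2\}$. The class $\mathcal S^s_M$ consists of all $f(y,u)=a(y)+B(y)u$ such that:

- $a(0)=0$, $\|B(y)\|\le M$ and $\langle w,B(y)w\rangle\ge\|w\|^2/M$ for all $y,w$;
- the derivatives of $a$ and $B$ of orders $1,\dots,r$ are bounded by $M$;
- those of order $r$ are Hölder continuous with exponent $s-r$ and constant $M$.

Thus $s=2$ means Lipschitz first derivatives, and $\mathcal S^s_M\subset\mathcal S^2_M$ for $s\ge2$.

The *outer funnel* is either $\psi\equiv\infty$ or a Lipschitz function with $\inf\psi>0$ and $\psi(0)>\|y^0\|$. For positive definite $Q,R$, the objective is to minimize
$$J=\int_0^\infty\ell(y,u)\,dt,\qquad \ell(y,u)=\langle y,Qy\rangle+\langle u,Ru\rangle,$$
subject to $\|y(t)\|\le\psi(t)$. The infimum over all inputs is denoted by $V(f,\psi)$.

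**Definition 3.** A *controller* assigns to each $f\in\mathcal S^s_M$ an input $u_f\in L^2_{\rm loc}([0,t_f))$, $0<t_f\le\infty$, with output $y_f$. It is *model-free* if the following holds. Whenever $t<t_f$ and $\tilde f(z,\cdot)=f(z,\cdot)$ for all $z$ in a neighbourhood of $y_f([0,t])$, we have $t<t_{\tilde f}$ and $u_{\tilde f}=u_f$ on $[0,t]$.

Its *loss* for $f$ is $J-V(f,\psi)$ if $t_f=\infty$ and $\|y_f\|\le\psi$, and is infinite otherwise. We write $\beta(\varepsilon)$ for the binary logarithm of the least size of a set of model-free controllers that contains, for each $f\in\mathcal S_M^s$, a member with loss at most $\varepsilon$.

Every deterministic causal feedback with unique closed-loop solutions is model-free, regardless of its memory or computing power. A family with $k$ decision variables, each taking $\varepsilon^{-O(1)}$ values, uses $O(k\log(1/\varepsilon))$ bits. Some limit on the resolution is needed, since a single real number can index any finite family.

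For $f\in\mathcal S_M^s$, the cost of an output path $q$ is $\mathcal J(q)=\int L(q,\dot q)\,dt$, where
$$L(q,v)=\ell\big(q,B(q)^{-1}(v-a(q))\big)=\langle v,G(q)v\rangle+2\langle g(q),v\rangle+U(q).$$
The coefficients $\Gamma=(G,g,U)$ are uniformly bounded in the Hölder norm of order $s$ on bounded sets. Moreover,
$$G\succeq cI,\qquad c(\|q\|^2+\|v\|^2)\le L(q,v)\le C(\|q\|^2+\|v\|^2), \tag{2}$$
and $\mathcal J$ is Lipschitz on bounded subsets of $H^1(0,\infty)$, uniformly in $f$.

The Euler–Lagrange equation reads $\ddot q=F(q,\dot q)$, where $F=(2G)^{-1}(L_q-L_{vq}v)$ is a fixed rational function of $v$, $\Gamma(q)$ and $D\Gamma(q)$. On bounded sets,
$$\|F(q,v)-F(q',v')\|\le C\big(\|q-q'\|^{\bar s-1}+\|v-v'\|\big). \tag{3}$$

**Lemma 4.** *For $f\in\mathcal S^s_M$ and $\psi\equiv\infty$, an optimal path exists. Every optimal path $q^*$ is $C^2$, solves $\ddot q^*=F(q^*,\dot q^*)$, and satisfies*
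$$\|q^*(t)\|+\|\dot q^*(t)\|\le C\|y^0\|e^{-\lambda t},$$
*with $C,\lambda>0$ independent of $f$ and $y^0$.*

*Proof.* Existence follows from (2) by the direct method. Let $\mathcal V(y)$ be the optimal cost from $y$. The test path $e^{-t}y$ and the inequality $\|q(0)\|\le\|q\|_{H^1}$ give $c\|y\|^2\le\mathcal V(y)\le C\|y\|^2$. Along a minimizer, $\frac{d}{dt}\mathcal V(q^*)=-L\le-c\mathcal V(q^*)$. This proves the decay of $q^*$.

Since $\|L_q\|\le C(1+\|v\|^2)$ for bounded $q$, the Euler–Lagrange equation holds in integrated form. Hence $L_v$ is continuous along $q^*$, and so is $\dot q^*$. It follows that $L_v$ is $C^1$ along $q^*$ and $q^*\in C^2$.

The energy $\langle\dot q^*,G\dot q^*\rangle-U$ is constant and integrable, so it vanishes. By (2), $\|\dot q^*\|\le C\|q^*\|$. ∎

## 3 Control Methodology

We first use a closing funnel to execute straight moves. These are then assembled into the lower-level controller.

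### 3.1 Exact funnel moves

Let $N:[0,1)\to\mathbb R$ be locally Lipschitz, equal to a constant $-\kappa<0$ on $[0,\frac12]$, and onto $\mathbb R$ on every interval $[\nu,1)$. An example is $N(\rho)=-\kappa+\zeta\sin\zeta$ with $\zeta=(2\rho-1)_+/(1-\rho)$.

For $v\in\mathbb R^m$ and $0<\tau\le1$, the *move* $(v,\tau)$ from the current output $q$ is the feedback
$$u=N(\|w\|)\,w,\qquad w=\frac{y-q-tv}{\varphi(t)},\qquad \varphi(t)=\tau(\tau-t), \tag{4}$$
where $t\in[0,\tau)$ is measured from the start of the move. Part (a) of the next lemma is the argument of [4].

**Lemma 5.** *Let $q$ and $v$ range over fixed bounded sets.*

*(a) For $f\in\mathcal S$, every maximal solution of (1), (4) exists on $[0,\tau)$ and satisfies $\|y-q-tv\|<\varphi(t)$. In particular, it ends exactly at $q+\tau v$. The input is bounded uniformly in $q,v,\tau$.*

*(b) If $\kappa$ is large enough, then for all $f\in\mathcal S_M^s$,*
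$$\frac1\tau\int_0^\tau\ell(y,u)\,dt=L(q,v)+O(\tau).$$

*Proof.* We have $\varphi\dot w=f(y,u)-v+\tau w$ and $w(0)=0$. While $\|w\|<1$, the output stays in a fixed compact set $K$.

(a) By Definition 1, there is $k$ with $\langle w,f(z,kw)\rangle<-\sup\|v\|-1$ for $z\in K$ and $\nu\le\|w\|\le1$. Choose $\rho\in[\nu,1)$ with $N(\rho)=k$. Then $\langle w,\dot w\rangle<0$ on the sphere $\|w\|=\rho$, so $w$ never reaches it. All claims follow.

(b) For large $\kappa$, the same argument applies with $\rho=\frac12$. Thus $u=-\kappa w$. Put $u^*=B(q)^{-1}(v-a(q))$ and $d=u-u^*$. Then
$$\varphi\dot d=-\kappa\big(B(y)d+\xi\big),\qquad \xi=a(y)+B(y)u^*-v+\tau w=O(\tau).$$
Coercivity of $B$ gives
$$\|d(t)\|\le\|u^*\|(1-t/\tau)^{\kappa/(M\tau)}+O(\tau).$$
Hence $d$ is bounded and the mean of $\|d\|$ is $O(\tau)$. Since $y=q+O(\tau)$, the claim follows. ∎

For $f\in\mathcal S_M^s$, the closed-loop solution of a move is unique. If $q=v=0$, it is $y=u=0$.

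### 3.2 MPFC along extremals

Fix $W\ge\max\{2,\ 1+\sup\|\dot q^*\|\}$, where the supremum is over all times and all plants in the class. If $\psi$ is finite, also let $W$ exceed its Lipschitz constant. Choose $\kappa$ so that Lemma 5(b) holds for $\|q\|\le2+\sup\|q^*\|$ and $\|v\|\le W$.

The controller works in cycles of small length $\eta$. Its state is a pair $(v,T)\in\mathbb R^m\times\eta\mathbb N_0$. Put
$$\Delta=\eta^{2/(\bar s-1)},\qquad \mathcal E=\{0\}\cup\{\pm e_i\}\cup\{e_i+e_j:i<j\}.$$
A quadratic polynomial on $\mathbb R^m$ is determined, linearly, by its values on $\mathcal E$.

Let a cycle begin at time $t$ with $q=y(t)$. If
$$T>0,\qquad\|v\|\le W,\qquad\|q\|\le\psi(t)-4W\eta,$$
the controller performs an **extremal cycle**:

1. Visit $q$ and each point $q+\Delta e_i$, going out and back by the moves $(\pm e_i,\Delta)$. At each of these points and for each $\omega\in\mathcal E$, perform the move $(\omega,\Delta^2)$, record its mean stage cost, and return by $(-\omega,\Delta^2)$. This takes a fixed time $\pi=O(\Delta)$ and ends at $q$.
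2. Treat the recorded costs as values of $L$ and solve for $\Gamma$ at the $m+1$ points. Replace $D\Gamma(q)$ by forward difference quotients and evaluate the formula for $F(q,v)$. Call the result $\hat F$, with $\hat F=0$ if the estimate of $G(q)$ is singular.
3. Perform the move $(v,\eta-\pi)$ and replace $(v,T)$ by $(v+\eta\hat F,\,T-\eta)$.

Otherwise it performs a **homing cycle**. This is a single move of duration $\eta$ towards the origin, with speed $\min\{W,\|q\|/\eta\}$, after which $T$ is set to $0$.

**Lemma 6.** *Let $\eta$ be sufficiently small.*

*(a) For every $f\in\mathcal S$, we have $\|y(t)\|<\psi(t)$ for all $t\ge0$, even if $(v,T)$ is overwritten arbitrarily between cycles. If it is not overwritten, the output reaches $0$ by time $2T+\|y^0\|/W+\eta$.*

*(b) For $f\in\mathcal S_M^s$ and $\|q\|\le1+\sup\|q^*\|$, an extremal cycle costs $\eta L(q,v)+O(\eta^2)$ and ends with*
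$$q^+=q+\eta v+O(\eta^2),\qquad v^+=v+\eta F(q,v)+O(\eta^2).$$

*Proof.* (a) By Lemma 5(a), the output stays within $\eta^2$ of a polygon of speed at most $W$ and passes through its vertices. We show that the margin between this polygon and $\psi$ is always at least $\eta$. This holds initially for small $\eta$.

An extremal cycle starts with margin at least $4W\eta$ and loses at most $2W\eta$. A homing cycle of speed $W$ does not reduce the margin. In any other homing cycle, the margin is at least $\inf\psi-W\eta\ge\eta$. This proves the constraint.

Without overwriting, extremal cycles last at most time $T$ and end with $\|y\|\le\|y^0\|+WT$. This gives the arrival time.

(b) By Lemma 5(b), the estimates of $\Gamma$ have error $O(\Delta^2)$. The difference quotients therefore have error $O(\Delta+\Delta^{\bar s-1})=O(\eta^2)$, and so has $\hat F$. Since $\pi=O(\eta^2)$, the remaining claims follow from Lemma 5 applied to the last move. ∎

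The upper level optimizes the controller state.

**Algorithm 7.** *Given:* a model $\hat f\in\mathcal S^2_M$, a step size $h\in\eta\mathbb N$, a horizon $H$, and the grid
$$\Theta=\{(v,T)\in\eta\mathbb Z^m\times\eta\mathbb N_0:\ \|v\|\le W,\ T\le H\}.$$
Start with controller state $(0,0)$. At each time $t_i=ih$:

1. Measure $y(t_i)$.
2. Among the pairs in $\Theta$ and the current controller state, select one that minimizes the total cost of the lower-level controller applied to $\hat f$ from $(t_i,y(t_i))$.
3. Make this pair the controller state and run the controller on (1) until $t_{i+1}$.

By Lemma 6(a), each prediction comes to rest at the equilibrium in finite time. Hence every candidate is feasible and has finite cost.

## 4 Main Results

Theorem 8 shows that the $m+1$ variables of Algorithm 7 suffice for near-optimality. Theorem 9 determines what is possible for arbitrary model-free lower levels.

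**Theorem 8.** *Fix $s=2$, $M$, $y^0$ and $\psi$. There are $\varepsilon_0,\gamma,H_0>0$ such that the following holds whenever*
$$0<\varepsilon\le\varepsilon_0,\qquad\eta\le\varepsilon^\gamma,\qquad H\ge H_0\log(1/\varepsilon),\qquad h\in\eta\mathbb N.$$

*(a) For every plant $f\in\mathcal S$ and every model $\hat f\in\mathcal S_M^2$, the closed-loop solutions under Algorithm 7 are global and satisfy $\|y(t)\|<\psi(t)$. The input is locally bounded, and it is bounded if $\psi$ is.*

*(b) If $f=\hat f$, then $y(t)\to0$. If, in addition, $\psi\equiv\infty$ or some unconstrained optimal path satisfies $\|q^*\|\le\psi-\varepsilon$, then the closed-loop cost satisfies*
$$J\le V(f,\psi)+\varepsilon.$$

*Proof.* Part (a) follows from Lemmas 5(a) and 6(a). For (b), let $f=\hat f$.

*Step 1: The closed-loop cost is at most the first predicted cost.* Let $J_i$ be the cost predicted at $t_i$. The future of the controller depends only on the time, the output and $(v,T)$ at the start of a cycle. The current controller state is a candidate at $t_{i+1}$, so
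$$J_{i+1}\le J_i-\int_{t_i}^{t_{i+1}}\ell(y,u)\,dt.$$
As in [1, 5], summation gives $J\le J_0<\infty$. By (2), $y\in H^1(0,\infty)$, and hence $y(t)\to0$.

*Step 2: Some pair in $\Theta$ has cost at most $V(f,\psi)+\varepsilon$.* Put $H_0=2/\lambda$. Let $T$ be the largest multiple of $\eta$ not exceeding $H_0\log(1/\varepsilon)$, and let $v_0$ be a grid point nearest to $\dot q^*(0)$. With $(q_k,v_k)$ the output and stored velocity after $k$ cycles, set
$$E_k=\|q_k-q^*(k\eta)\|+\|v_k-\dot q^*(k\eta)\|.$$
We may assume $4W\eta\le\varepsilon/2$. As long as $E_k\le\varepsilon/2$ and $k\eta<T$, the next cycle is then extremal. Lemma 6(b) and (3) give
$$E_{k+1}\le(1+C\eta)E_k+C\eta^2.$$
Therefore $E_k\le Ce^{CT}\eta$, which is at most $\varepsilon^2$ if $\gamma$ is large. By induction, all cycles before $T$ are extremal. Their total cost is at most
$$\int_0^TL(q^*,\dot q^*)\,dt+CT\varepsilon^2.$$

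By Lemma 4, $\|y(T)\|\le C\varepsilon^2$. Homing therefore takes time $O(\varepsilon^2)$ and costs $O(\varepsilon^2)$. Since $\mathcal J(q^*)=V(f,\psi)$, the loss is $O(\varepsilon^2\log(1/\varepsilon))$, which is at most $\varepsilon$ for small $\varepsilon_0$. ∎

**Theorem 9.** *Let $m\ge2$, $s>1$, $Q=R=I$ and $y^0=e_1$. Let $M$ be sufficiently large, depending on $m,s,\psi$. Then the following bounds hold for all small $\varepsilon>0$.*

*(a) If $\psi\equiv\infty$ and $s\ge2$, then*
$$\tfrac{m-1}{2}\log_2(1/\varepsilon)-C\le\beta(\varepsilon)\le C\log(1/\varepsilon).$$

*(b) If $\psi\equiv\infty$ and $s<2$, then, with $p=\frac1s-\frac12$,*
$$c\,\varepsilon^{-p}\le\beta(\varepsilon)\le\varepsilon^{-p}\log^C(1/\varepsilon). \tag{5}$$

*(c) If $\psi$ is smooth and nonincreasing with $\psi(0)>1>\inf\psi>0$, then (5) holds with $p=\frac1{2s}$.*

### 4.1 Upper bounds

In case (a), Step 2 of the preceding proof applies with $\eta=\varepsilon^\gamma$ and $H=H_0\log(1/\varepsilon)$. Then $\log|\Theta|=O(\log(1/\varepsilon))$.

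*Proof of the upper bound in (b).* We use extremal cycles and overwrite $v$ at regular intervals. For small $\delta$ and a small constant $c_0$, put $\tau=c_0\delta^{1-s/2}$. Choose $\eta\in[\delta^2/2,\delta^2]$ dividing $\tau$, and $T=O(\log(1/\delta))$ in $\tau\mathbb N$ with $e^{-\lambda T}\le\delta$.

A member of our family is specified by $T/\tau$ grid velocities, which are written into $v$ at the times $j\tau$. From time $T$ on, it follows a straight line to the origin in unit time, by moves of duration at most $\eta$, and then applies $u=0$.

*Step 1: Choice of the member.* Given $f$, choose the velocities successively. If $z=y(j\tau)-q^*(j\tau)$, take the grid point nearest to $\dot q^*(j\tau)-z/\tau$. We show by induction on $j$ that $\|z\|\le\delta$.

Let $z_k$ and $\zeta_k$ be the errors of the output and the stored velocity, $k$ cycles after $j\tau$. By Lemma 6(b) and (3),
$$z_{k+1}=z_k+\eta\zeta_k+O(\eta^2),\qquad \|\zeta_{k+1}-\zeta_k\|\le C\eta\big(\|z_k\|^{s-1}+\|\zeta_k\|+\eta^{s-1}\big).$$
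As long as $\|z_k\|\le2\delta$ and $\|\zeta_k\|\le2\delta/\tau$, summation over $k\eta\le\tau$ yields
$$\|\zeta_k+z/\tau\|\le C(\tau\delta^{s-1}+\delta)=C(c_0^2+\tau)\frac\delta\tau\le\frac{\delta}{2\tau},$$
provided $c_0$ and $\delta$ are small. Consequently $\|z_k-(1-k\eta/\tau)z\|\le\delta$. Both assumed bounds therefore persist, and the error at $(j+1)\tau$ is at most $\delta$. Since $\delta/\tau\to0$, all cycles are indeed extremal.

*Step 2: The cost.* Let $q$ be the polygon through the points $y(k\eta)$, and let $Z=q-q^*$. Then $\|Z\|\le C\delta$ and $\|\dot Z\|\le C\delta^{s/2}$. The cost on $[0,T]$ is $\int_0^TL(q,\dot q)\,dt+O(T\eta)$.

Expand $L$ about $q^*$. By the Euler–Lagrange equation, the linear terms integrate to $\langle L_v,Z\rangle|_{t=T}=O(\delta^2)$. The remainder is pointwise
$$O\big(\|Z\|^s+\|Z\|\|\dot Z\|+\|\dot Z\|^2\big)=O(\delta^s).$$
The final line costs $O(\delta^2)$, so the loss is $O(T\delta^s)$. The member is described by $O(T\tau^{-1}\log(1/\delta))$ bits. Taking $\delta^s=\varepsilon/\log^2(1/\varepsilon)$ proves the bound. ∎

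*Proof of the upper bound in (c).* Let $\tau$ be small and $\delta=\tau^{2s}$. We construct a finite set of paths that does not depend on the plant.

*Step 1: A regular, nearly optimal path.* The path $\bar q(t)=(1-t/t')_+y^0$ has a uniform margin to $\psi$ if $t'$ is small. In particular, $V(f,\psi)\le C$. Take a feasible path $q$ with $\mathcal J(q)\le V(f,\psi)+\delta$.

Within a bounded time, $q$ comes so close to $0$ that, by Lemma 4, we may replace its tail by an unconstrained optimal path. Cutting off this tail at an extra cost $O(\delta)$, we may assume that $q$ vanishes after a time $T=O(\log(1/\delta))$.

Next, apply the time change $t\mapsto t+\delta\int_0^t\|\dot q\|^2$. The new path has speed at most $\delta^{-1/2}$. The part of the cost that is quadratic in $\dot q$ does not increase, the linear part is unchanged, and the rest grows by $O(\delta)$. The constraint is violated by at most $O(\delta)$. A convex combination with $\bar q$, of weight $C\delta$, restores $\|q\|\le\psi-\delta$ at an extra cost $O(\delta)$.

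A time step of length $\delta^2$ now carries $\int(1+\|\dot q\|^2)\le C\delta\le\tau$. Hence we can cover the support of $q$ by $O(T/\tau)$ consecutive intervals $I$ with endpoints in $\delta^2\mathbb N_0$ and
$$\tau\le\int_I(1+\|\dot q\|^2)\,dt\le2\tau.$$
Round the values of $q$ at the interior endpoints to $\delta^4\mathbb Z^m$ by adding a piecewise affine correction. This costs $O(\delta)$ and leaves a margin of $\delta/2$.

*Step 2: Local optimization with a rounded model.* For each $I$, let $\mathcal C$ be the set of $H^1$ paths on $I$ with these endpoint values, norm at most $\psi-\delta/2$, and $\int_I\|\dot q\|^2\le3\tau$. This set is nonempty, convex and weakly compact. Its paths stay within $3\tau$ of their common starting point.

Let $\tilde\Gamma$ be the Taylor polynomial of $\Gamma$ of degree $r$ at that point, with coefficients rounded to precision $\tau^s$. On the ball of radius $3\tau$,
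$$\Gamma-\tilde\Gamma=O(\tau^s),\qquad D\Gamma-D\tilde\Gamma=O(\tau^{s-1}).$$
Let $\tilde q$ minimize the associated cost $\tilde{\mathcal J}$ over $\mathcal C$, chosen as a function of the rounded data alone. Let $\hat q$ minimize the true cost $\mathcal J$ on $I$ over $\mathcal C$.

Put $z=\tilde q-\hat q$ and $Y=\tau^{-1/2}\|\dot z\|_{L^2(I)}$, so that $\|z\|_\infty\le2\tau Y$. Optimality of $\tilde q$ gives
$$\mathcal J(\tilde q)-\mathcal J(\hat q)\le(\mathcal J-\tilde{\mathcal J})(\tilde q)-(\mathcal J-\tilde{\mathcal J})(\hat q)\le C\tau^{s+1}Y. \tag{6}$$
By convexity of $\mathcal C$, the first variation of $\mathcal J$ at $\hat q$ in direction $z$ is nonnegative. The Taylor remainder of $L$ is at least
$$c\|\dot z\|^2-C(1+\|\dot{\hat q}\|)\|z\|\|\dot z\|-C(1+\|\dot{\hat q}\|^2)\|z\|^{\bar s}.$$
Integrating and using (6), we obtain, for small $\tau$,
$$Y^2\le C\tau^sY+C\tau^{\bar s}Y^{\bar s}.$$
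For $s\ge2$, the last term can be absorbed. For $s<2$, either $Y\le C\tau^s$ or $Y\le C\tau^{s/(2-s)}\le C\tau^s$. In all cases, the right side of (6) is $O(\tau^{2s+1})$.

*Step 3: Counting.* The concatenation of the paths $\tilde q$, continued by zero, has loss $O(T\tau^{2s})$. It is determined by $O(\log(1/\tau))$ bits per interval.

Replace each of these finitely many paths by a fine interpolating polygon, and follow it by short moves with large $\kappa$. By Lemma 5, this respects the constraint and adds at most $\delta$ to the cost, uniformly in $f$. Taking $\tau^{2s}=\varepsilon/\log^2(1/\varepsilon)$ proves the bound. ∎

### 4.2 Lower bounds

For (a) and (b) we use $B=I$ and $a=-\phi e_1$ with a scalar function $\phi$. Every $H^1$ path from $e_1$ then satisfies
$$\mathcal J(y)=1+\int_0^\infty\|\dot y+y\|^2+2\phi(y)\dot y_1+\phi(y)^2\,dt. \tag{7}$$

*Proof of the lower bound in (a).* Let $\chi\ge0$ be smooth, supported in the ball of radius $\frac18$ about $e_1/2$, and positive at its centre. For small $\xi\perp e_1$, take $\phi(y)=\chi(y)\langle\xi,y\rangle$. Writing $y=e^{-t}e_1+z$ with $z\in H_0^1(0,\infty)$ turns (7) into
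$$\mathcal J=1+\|z\|_{H^1}^2+\Phi(\xi,z),\qquad \Phi(\xi,0)=0,\qquad|\Phi|\le C\|\xi\|(1+\|z\|_{H^1}^2).$$
For small $\xi$ and $\varepsilon$, all paths with loss at most $\varepsilon$ therefore satisfy $\|z\|_{H^1}<\frac14$.

On this ball, $\Phi$ is smooth and its Hessian in $z$ is $O(\|\xi\|)$. Thus there is a unique minimizer $z_\xi$, and the loss of $z$ is at least $\frac12\|z-z_\xi\|_{H^1}^2$. By the implicit function theorem, $z_\xi$ is $C^1$ in $\xi$. Its derivative at $0$ is $\xi\mapsto\zeta\xi$, where $\zeta\in H_0^1$ solves
$$-\ddot\zeta+\zeta=e^{-t}\chi(e^{-t}e_1).$$
The maximum principle gives $\zeta(\frac1{10})>0$. Hence, for $\xi,\xi'$ in a fixed small ball,
$$\|z_\xi(\tfrac1{10})-z_{\xi'}(\tfrac1{10})\|\ge c\|\xi-\xi'\|.$$

Paths with $\|z\|_{H^1}<\frac14$ avoid the support of $\chi$ up to time $\frac1{10}$. If one model-free controller has loss at most $\varepsilon$ for both $\xi$ and $\xi'$, its two outputs agree up to that time. This forces $\|\xi-\xi'\|\le C\sqrt\varepsilon$. At least $c\,\varepsilon^{-(m-1)/2}$ controllers are therefore needed. ∎

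For (b) and (c) we hide $n$ signs in the plant, so that a good controller must act on each sign before it can observe it. The counting step is that of [14].

**Lemma 10.** *Let $f_\sigma$, $\sigma\in\{\pm1\}^n$, be plants in $\mathcal S_M^s$. Suppose that guesses $\hat\sigma_1,\dots,\hat\sigma_n\in\{\pm1\}$ are read off from the output on $[0,t_*]$ such that, for every model-free controller,*

1. *$\hat\sigma_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$;*
2. *a loss of at most $\varepsilon$ implies that at least $3n/4$ guesses are correct.*

*Then a set of model-free controllers that achieves loss at most $\varepsilon$ for every $f_\sigma$ has at least $e^{n/8}$ distinct restrictions to $[0,t_*]$.*

*Proof.* Fix a controller and draw $\sigma$ uniformly. By the first property, the products $\sigma_j\hat\sigma_j$ are independent fair signs. By Hoeffding's inequality, at least $3n/4$ guesses are correct with probability at most $e^{-n/8}$. This event depends only on the restriction of the controller to $[0,t_*]$. ∎

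In both constructions below, the guesses are made while $\|y\|\ge c$. A path with loss at most $1$ has bounded cost, so it completes all guesses before a time $t_*$ independent of $n$. Any guess not made by then is set to $+1$.

*Proof of the lower bound in (b).*

*Step 1: The plants.* For large $n$, put
$$\tau=\frac1{4n},\qquad l=\frac\tau{4096},\qquad\delta=(8l^2)^{1/(2-s)},\qquad P=\delta^s=\frac{\delta^2}{8l^2}.$$
Then $\delta\le l$. Gate $j$ is the slab $x_j-l\le y_1\le x_j$, where $x_j=\frac34-(j-1)\tau$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, with compact support in $(0,1)$ and integral $\frac12$. Define
$$\chi_j(y_1)=\chi\Big(\frac{x_j-y_1}{l}\Big),\qquad\phi_j(y)=P\chi_j(y_1)\,\theta\Big(\frac{\sigma_jy_2}{\delta}-1\Big),\qquad\phi=\sum_j\phi_j.$$
The derivatives of $\phi$ of orders $k=1,2$ are $O(\delta^{s-k})$. By interpolation, these plants lie in $\mathcal S_M^s$ for an $M$ independent of $n$.

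*Step 2: A path that knows $\sigma$.* Take $y_1=e^{-t}$. Let $y_2$ be piecewise affine, equal to $2\sigma_j\delta$ in gate $j$, and zero at $t=0$ and for $t\ge1$. The other components are zero.

Each passage between two gates lasts at least $\tau/2$, and so contributes at most $32\delta^2/\tau=Pl/16$ to $\int\dot y_2^2$. Each gate contributes $-Pl$ to $\int2\phi\dot y_1$. All other terms in the integral in (7) sum to $O(\delta^2+P^2)=o(nPl)$. Hence
$$V(f_\sigma,\infty)\le1-\tfrac78nPl. \tag{8}$$

*Step 3: An arbitrary path.* Let $t_j$ and $t_j'$ be the first times at which $y_1$ reaches $x_j$ and $x_j-l$, and put $I_j=[t_j,t_j']$. Guess $\hat\sigma_j=+1$ if $y_2(t_j)\ge0$, and $\hat\sigma_j=-1$ otherwise. Plants with the same $\sigma_1,\dots,\sigma_{j-1}$ agree near $\{y_1\ge x_j\}$, so the first property in Lemma 10 holds.

Call gate $j$ *used* if $\phi_j(y)$ is nonzero somewhere on $I_j$. Since $\int_0^\infty\chi_j\dot y_1\,dt=-l/2$,
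$$2\int_0^\infty\phi_j\dot y_1\,dt\ge-2P\int_0^\infty\chi_j(\dot y_1)_-\,dt=-Pl-2P\int_0^\infty\chi_j(\dot y_1)_+\,dt.$$
For an unused gate we may integrate over $[t_j',\infty)$ instead. There $\int\chi_j\dot y_1\,dt=0$, so the term $-Pl$ is absent.

Put $D=\dot y+y$. Inside the gates $y_1\ge\frac12$, and hence $(\dot y_1)_+\le(D_1-\frac12)_+\le\frac12\|D\|^2$. For $P\le\frac12$, (7) gives
$$\mathcal J(y)\ge1+\tfrac12\int_0^\infty\|D\|^2dt-Pl\cdot\#\{\text{used gates}\}. \tag{9}$$

Suppose that gate $j$ is used although the guess is wrong. Then $\sigma_jy_2$ rises from at most $0$ to at least $\delta$ within $I_j$. While it is positive, its derivative is at most $\|D\|$, so $\int_{I_j}\|D\|\ge\delta$. We distinguish two cases.

- If $|I_j|\le4l$, the Cauchy–Schwarz inequality gives $\int_{I_j}\|D\|^2\ge\delta^2/(4l)$.
- If $|I_j|>4l$, then $\int_{I_j}D_1\ge|I_j|/2-l\ge|I_j|/4$. Thus $\int_{I_j}\|D\|^2\ge l/4\ge\delta^2/(4l)$.

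Since $\delta^2/(4l)=2Pl$ and the intervals $I_j$ do not overlap, (9) yields
$$\mathcal J(y)\ge1-Pl\cdot\#\{\text{correct guesses}\}.$$
By (8), a loss of at most $nPl/8=c\,n^{-2s/(2-s)}$ forces at least $3n/4$ correct guesses. Lemma 10 applies with $n$ of order $\varepsilon^{-(2-s)/(2s)}$. ∎

*Proof of the lower bound in (c).*

*Step 1: A path along the funnel boundary.* There is an interval on which $\psi<1$ and $\dot\psi<0$. Since $\psi$ is nonincreasing and $\psi(0)>1$, we can choose a smooth $\rho^*\le\psi$ with $\rho^*(0)=1$ and $\dot\rho^*<0$, which equals $\psi$ on a compact subinterval and is a multiple of $e^{-t}$ for large $t$.

Let $Z=[\rho_-,\rho_+]\subset(0,1)$ be the range of $\rho^*$ on that subinterval, and let $t^*$ be the inverse of $\rho^*$. Write $\dot\rho^*=-v_0(\rho^*)$. Then $v_0(\rho)=\rho$ near $0$. Extend $v_0$ to a smooth positive function on $(0,\infty)$ with $v_0(\rho)=\rho$ for $\rho\ge2$. Put $b=\frac12\inf v_0(\rho)/\rho>0$.

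*Step 2: The plants.* Divide $Z$ into $n$ cells of length $5\tau$. In cell $j$, use the coordinate
$$x=(\rho_+-\rho)/\tau-5(j-1)\in[0,5].$$
Put $P=\tau^s$ and $\chi(x)=\theta(x)-\theta(x-1)$. In cell $j$, define a speed $v_\sigma$ and a function $E_\sigma$ by
$$\begin{array}{lll}
\sigma_j=+1:&v_\sigma^2=v_0^2+P\big(\chi(x)-\gamma_j\chi(x-2)\big),&E_\sigma=P\big(n-j+1-\theta(x-4)\big),\\[2pt]
\sigma_j=-1:&v_\sigma=v_0,&E_\sigma=P\big(n-j+1-\theta(x)\big).
\end{array}$$
Here $\gamma_j\in[\frac12,2]$ is chosen so that $1/v_\sigma$ and $1/v_0$ have the same integral over the cell. For large $n$ it exists by the intermediate value theorem, because $v_0$ is almost constant on a cell.

Outside $Z$, put $v_\sigma=v_0$, with $E_\sigma=0$ below $Z$ and $E_\sigma=nP$ above it. Then $E_\sigma$ is smooth and nondecreasing in $\rho$. With $\rho=\|y\|$, set
$$B=bI,\qquad a(y)=\alpha(\rho)\frac y\rho,\qquad\alpha=\big(v_\sigma^2-E_\sigma-b^2\rho^2\big)^{1/2}.$$
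The function $v_\sigma^2-E_\sigma-v_0^2$ vanishes below $Z$ and is $O(\tau^{s-1})$. Its derivatives of orders $k\ge1$ are $O(\tau^{s-k})$. Moreover, $a$ is linear near $0$ and equals $(1-b^2-nP/\rho^2)^{1/2}y$ for $\rho\ge2$. So these plants lie in $\mathcal S^s_M$ for an $M$ independent of $n$.

On the part $x\le1$ of cell $j$, both signs give
$$v_\sigma^2-E_\sigma=v_0^2+P\theta(x)-P(n-j+1).$$
Thus the plant does not depend on $\sigma_j$ there, although the speed $v_\sigma$ does.

*Step 3: The optimal path.* Along any path,
$$b^2L(y,\dot y)\ge(\dot\rho+v_\sigma(\rho))^2-2\big(\alpha(\rho)+v_\sigma(\rho)\big)\dot\rho-E_\sigma(\rho),$$
with equality for radial paths. The middle term has the same integral for all $H^1$ paths from $e_1$. A feasible path satisfies $\rho(t)\le\xi$ whenever $\xi\in Z$ and $t\ge t^*(\xi)$. Hence
$$\int_0^\infty E_\sigma(\rho(t))\,dt=\int_ZE_\sigma'(\xi)\,\big|\{t:\rho(t)>\xi\}\big|\,d\xi\le\int_ZE_\sigma'(\xi)\,t^*(\xi)\,d\xi. \tag{10}$$

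Consider the radial path with $\dot\rho=-v_\sigma(\rho)$. In a cell with $\sigma_j=+1$, it gains time on $\rho^*$ for $x\in[0,2]$ and gives that time back for $x\in[2,4]$. Elsewhere it coincides with $\rho^*$. It is therefore feasible, and it coincides with $\rho^*$ wherever $E_\sigma'\ne0$. So it attains equality in (10) and is optimal. Every feasible path satisfies
$$b^2\big(\mathcal J(y)-V(f_\sigma,\psi)\big)\ge\int_0^\infty(\dot\rho+v_\sigma(\rho))^2dt. \tag{11}$$

*Step 4: The guesses.* Let $t_j$ and $t_j'$ be the first times at which $\rho$ reaches $x=0$ and $x=\frac12$ in cell $j$. Let $\vartheta_j^\pm$ be the integral of $1/v_\sigma$ over this stretch for $\sigma_j=\pm1$. Then
$$\vartheta_j^\pm\le C\tau,\qquad\vartheta_j^--\vartheta_j^+\ge cP\tau.$$
Guess the sign for which $\vartheta_j^\pm$ is closer to $t_j'-t_j$, choosing $+1$ in a tie. By Step 2, the first property in Lemma 10 holds.

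If the guess is wrong, then
$$A_j:=\int_{t_j}^{t_j'}\frac{\dot\rho+v_\sigma}{v_\sigma}\,dt=t_j'-t_j-\vartheta_j^{\sigma_j}$$
satisfies $|A_j|\ge cP\tau$. Since $v_\sigma\ge c$ along this part of the path, the Cauchy–Schwarz inequality gives
$$\int_{t_j}^{t_j'}(\dot\rho+v_\sigma)^2dt\ge\frac{cA_j^2}{C\tau+|A_j|}\ge cP^2\tau.$$
By (11), a loss of at most $cP^2\tau n/4=c'n^{-2s}$ permits at most $n/4$ wrong guesses. Lemma 10 applies with $n$ of order $\varepsilon^{-1/(2s)}$. This completes the proof of Theorem 9. ∎

The same constructions give a bound that allows for repeated optimization, and a bound for prescribed trajectories.

**Corollary 11.** *Let $m,s,Q,R,y^0$ be as in Theorem 9, with $M$ sufficiently large and $\varepsilon$ small.*

*(a) In case (b) or (c) of Theorem 9, let an arbitrary upper level, which knows $f$, send one of $2^d$ messages to a fixed model-free lower level at each time $ih$, where $h\le1$. If the closed-loop loss is at most $\varepsilon$ for all $f\in\mathcal S_M^s$, then $d\ge c\,h\,\varepsilon^{-p}$.*

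*(b) Let $\psi\equiv\infty$. A set of output paths that contains, for each $f\in\mathcal S_M^s$, a path with loss at most $\varepsilon$ has at least $\exp(c\,\varepsilon^{-1/(2s)})$ elements.*

*Proof.* (a) Each message sequence defines a model-free controller. Its restriction to $[0,t_*]$ depends on at most $(t_*+1)/h$ messages. Lemma 10 gives $2^{d(t_*+1)/h}\ge e^{n/8}$, with $n$ of order $\varepsilon^{-p}$.

(b) Repeat the last construction with $v_0(\rho)=\rho$, $Z=[\frac12,\frac34]$ and $E_\sigma\equiv0$. Then (11) holds without any constraint. The guesses of a prescribed path do not depend on $\sigma$, so the count in Lemma 10 applies. ∎

## 5 Example

We compare Algorithm 7 with the scheme of [1] for
$$\dot y_1=\mu y_2+u_1,\qquad\dot y_2=u_2,\qquad y^0=e_1,$$
with $\mu>0$, $Q=R=I$ and $\psi\equiv\infty$.

Every feedback in [1] applies a scalar multiple of $y$. It therefore keeps $y_2=0$, and its cost is $\int y_1^2+\dot y_1^2\ge1$. This holds for all funnel parameters, horizons and step sizes.

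In contrast, the path
$$y_1=(1+\sqrt\mu\,t)e^{-\sqrt\mu\,t},\qquad y_2=\dot y_1/\mu$$
has $u_1=0$ and costs $\frac32\mu^{-1/2}+\frac14\mu^{-3/2}$. The ratio between the cost of the two-parameter scheme and the optimum is thus unbounded as $\mu\to\infty$. For $\mu=100$, Theorem 8 shows that Algorithm 7, with three decision variables, achieves a cost below $0.151+\varepsilon$.

## 6 Conclusion and Outlook

For the control-affine class with Lipschitz derivatives, an exact model and an inactive constraint, MPFC with $m+1$ decision variables is nearly optimal, and this number depends on neither the horizon nor the accuracy. For rougher plants, or for a narrowing outer funnel, no fixed number of variables of polynomial resolution achieves this over the whole class at a fixed step size. The exponents in Theorem 9 quantify what is needed instead.

These results concern the number and resolution of the decision variables. They do not establish short computation times: the problem in Algorithm 7 may be nonconvex and inherits the sensitivity of shooting. The controller also needs exact measurements and very short moves. Under model mismatch we have proved constraint satisfaction, but no performance bound.

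The constrained lower bound uses optimal paths that leave the funnel boundary many times. It remains open whether a few extra variables per boundary arc suffice when the number of arcs is bounded. The corresponding exponents for higher relative degree, internal dynamics and noisy measurements are also open.
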